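# Valuation of Multiple Exercise Options by Shadow Price Adjustment

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider multiple exercise options with a vector of stocks, concave rewards, and convex constraints. Options with finitely many endogenous states and arbitrary rewards are a special case. Nadarajah, Margot, and Secomandi (2012) bound the error of a least squares Monte Carlo method by a discounted sum of regression errors. We show that their method can exceed this bound exponentially. We then develop a method that satisfies a bound of this form at any given state, up to a sampling tolerance, and only needs basis functions that fit the optimal marginal values. We assume square integrable rewards and basis functions and a known bound on the weights. The method solves a number of single stage convex programs that is polynomial in the horizon, these scale parameters, and the inverse tolerance. This number has no other dependence on the dimension of the stocks or of the prices. With smooth and strongly concave rewards and no rate limits, the method also yields a policy whose loss is quadratic in the marginal value errors.

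## 1 Introduction

Contracts and assets that can be exercised repeatedly are central to energy and commodity finance. They include swing options (Jaillet et al. 2004), storage facilities (Lai et al. 2010), and portfolio liquidation programs (Gyurko et al. 2011). Many involve several stocks at once, as when a merchant operates a network of storage sites (Nadarajah and Secomandi 2018).

Under a term structure model, valuation leads to a Markov decision problem (MDP) with a high dimensional exogenous state and high dimensional expectations. Several stocks add a third difficulty: the endogenous states can no longer be enumerated. Approximate dynamic programming replaces the value function by a value function approximation (VFA) built from basis functions. We ask whether an efficient method can turn basis functions that fit the *optimal* value function into an accurate valuation.

Nadarajah, Margot, and Secomandi (2012), hereafter NMS, study this question for a scalar endogenous state and for LSMV, a least squares Monte Carlo (LSM) method that regresses the value function. Their Theorem 8.2 bounds the ∞-norm error of LSMV on a sampled MDP by the discounted sum of the later regression errors. Its proof treats a least squares projection as nonexpansive in the ∞-norm, and we show that the conclusion fails. Our remarks concern this working paper, which was later revised as Nadarajah et al. (2017).

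Other guarantees for regression methods are restricted in scope. Those of Tsitsiklis and Van Roy (2001) concern a single exercise right. The bound of Balata and Palczewski (2018) for control problems grows geometrically with the horizon. The bound of Belomestny and Schoenmakers (2022) grows polynomially, but it involves a density ratio and the worst fit over all the functions that their recursion can generate.

The closest positive results come from duality (Brown et al. 2010). A dual bound built from a VFA errs by at most twice the sum of its ∞-norm errors (see, e.g., Chen et al. 2020). Pathwise optimization (Desai et al. 2012) and the weakly time-coupled approximation (WTCA) of Soheili et al. (2026) minimize upper bounds that are convex in the VFA weights. They therefore do as well as the best weights. However, evaluating these bounds, or checking the constraints of approximate linear programming (de Farias and Van Roy 2003), requires a global maximization over endogenous states. The maximand need not be concave even when the rewards and the VFA are. Brown and Smith (2014) restore concavity by linearizing the penalties along a heuristic policy, but the resulting bound need not be convex in the weights.

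Known complexity bounds for multistage stochastic convex programs are exponential in the number of stocks for cutting plane methods (Lan 2022, Zhang and Sun 2022). For nested sampling they are exponential in the horizon (Shapiro and Nemirovski 2005, Lan and Zhou 2021). In general MDPs, planning is intractable even when the optimal value function lies exactly in the span of the basis functions (Weisz et al. 2022, Kane et al. 2022).

Our goal is a bound of the form stated by NMS that survives a large number of stocks. We obtain it with a shadow price adjustment (SPA) method, under concave rewards, convex constraints, and bounds on second moments and weights. Up to a sampling tolerance, the SPA error at any given state is at most a discounted sum of *price gaps*. These measure how far the best marginal value approximation is from being a supergradient. They are controlled by the usual VFA errors when the VFA is concave or polynomial in the stocks, and they are quadratic in the marginal value errors under strong concavity. SPA solves only single stage convex programs, polynomially many in the horizon, the scale parameters, and the inverse tolerance. We know of no earlier guarantee of this kind whose cost is polynomial in both the horizon and the number of stocks.

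SPA uses several existing ideas:

- Adapted multipliers in stochastic convex programs go back to Rockafellar and Wets (1976). Barty et al. (2010) and Kuhn et al. (2011) parameterize them by exogenous information, and Brown and Smith (2014) use marginal values along a simulated trajectory.
- Replacing a fixed point by a randomized one obtained from regret minimization follows Foster and Hart (2021) and Zhang et al. (2025).
- The two regret bounds that we use are those of Zinkevich (2003) and Xiao (2010).

The new step is to evaluate the prices along the trajectory that is itself a best response to them. This makes each simulated path provide a useful update of the weights, without convexity in the weights. With finitely many endogenous states, SPA is essentially a stochastic gradient method for WTCA. The main advance is thus the case in which these states cannot be enumerated.

We formulate the MDP in §2 and define the price gaps in §3. We revisit the NMS bound in §4. We present SPA in §5, bound its error in §6, and derive exercise policies in §7. We conclude in §8. Appendix A contains the proofs.

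## 2 Valuation MDP

We state the model in §2.1 and show in §2.2 that it includes the model of NMS.

### 2.1 Model

The stage set is $\mathcal I:=\{0,\dots,N-1\}$ and the discount factor is $\delta\in(0,1]$. The exogenous state $F_i$, typically a forward curve, is a Markov process that can be simulated from any state. The endogenous state $x_i$ belongs to a nonempty compact convex set $\mathcal X_i\subset\mathbb R^d$.

At stage $i$ the holder moves from $x$ to a state $y$ such that $(x,y)\in\mathcal Z_i(F_i)$ and earns $r_i(x,y,F_i)$. We assume the following.

- The set $\mathcal Z_i(F)\subseteq\mathcal X_i\times\mathcal X_{i+1}$ is compact and convex.
- Every $x\in\mathcal X_i$ admits a feasible move.
- The function $r_i(\cdot,\cdot,F)$ is concave and continuous on $\mathcal Z_i(F)$.

All data, suprema, and selected maximizers are taken to be measurable, and the rewards have an integrable bound.

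With $V_N:=0$, the value and continuation functions satisfy

$$
V_i(x,F)=\max_{y:(x,y)\in\mathcal Z_i(F)}\ r_i(x,y,F)+C_i(y,F),\qquad
C_i(y,F):=\delta\,\mathbb E[V_{i+1}(y,F_{i+1})\mid F_i=F]. \tag{1}
$$

Both are concave in the endogenous state. The *loss* of a feasible move is

$$
\ell_i(x,y,F):=V_i(x,F)-r_i(x,y,F)-C_i(y,F)\ge 0 .
$$

By telescoping, the suboptimality of a policy equals $\mathbb E\sum_i\delta^i\ell_i(x_i,x_{i+1},F_i)$.

### 2.2 Energy Applications

**Storage options.** The NMS storage option fits this model with $d=1$. Its inventory lies in an interval, and its reward is concave because the effective purchase price is at least the effective sale price. A network of $d$ sites with linear costs and linear limits on space and flows also fits. Its reward $r_i(x,y,F)$ is the value of a linear program.

**Options with finitely many endogenous states.** The general NMS model, which includes swing options, has finite state sets $\mathcal S_i$, finite action sets, and arbitrary rewards. Let $\mathcal X_i$ be the probability simplex on $\mathcal S_i$. A pair $(x,y)$ is feasible if some distribution on state-action pairs has state marginal $x$ and induces the next state distribution $y$. Let $r_i(x,y,F)$ be the largest mean reward among such distributions. This function is concave and continuous.

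Backward induction gives $V_i(x,F)=\sum_s x_sV_i(s,F)$, because the maximization in (1) separates over $s$. The value of the option is therefore unchanged. We call this formulation the *simplex formulation*.

## 3 VFAs and Marginal VFAs

Norms are Euclidean for vectors and spectral for matrices, unless indicated otherwise. Let $\Psi_j(x,F)$ be a $d\times B$ matrix of basis functions. Given weights $\beta_j\in\mathbb R^B$, the *marginal VFA* is the price vector $\Psi_j(x,F)\beta_j$. We do not require it to be continuous, monotone, or a gradient. Its *price gap* is

$$
\Delta_j(F;\beta_j):=\sup_{x,u\in\mathcal X_j}\Big\{V_j(u,F)-V_j(x,F)-\big(\Psi_j(x,F)\beta_j\big)\cdot(u-x)\Big\}\ \ge 0. \tag{2}
$$

The gap is zero exactly when the marginal VFA is a supergradient of $V_j(\cdot,F)$ at every $x$. A price that ignores $x$ achieves this only if $V_j(\cdot,F)$ is affine.

A VFA $\hat V_j(x,F):=\phi_j(x,F)\cdot\beta_j$ whose basis functions are differentiable in $x$ induces a marginal VFA, with the gradients of these functions as the columns of $\Psi_j$. In this case, let $\omega_j(F)$ be the difference between the supremum and the infimum of $V_j(\cdot,F)-\hat V_j(\cdot,F)$ over $\mathcal X_j$. It is at most twice the ∞-norm error of the VFA. Proposition 3.1 compares the price gap with such errors.

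**Proposition 3.1.** *Fix $j$, $F$, and $\beta_j$.*

*(a) If the marginal VFA is induced by a VFA that is concave in $x$, then $\Delta_j\le\omega_j$.*

*(b) If it is induced by a VFA that is a polynomial of degree at most $k\ge1$ in $x$, concave or not, then $\Delta_j\le\frac43k^4\omega_j$.*

*(c) Suppose that $V_j(\cdot,F)$ is $\mu$-strongly concave and, at every $x$, has a supergradient within distance $e$ of $\Psi_j(x,F)\beta_j$. Then $\Delta_j\le e^2/(2\mu)$.*

None of these constants depends on $d$. In the simplex formulation, we extend a VFA linearly from the vertices, so part (a) always applies.

## 4 The LSMV Bound

NMS consider a sampled MDP with finite endogenous state sets, finitely many term structures per stage, and a transition distribution on these samples. Let $V_i^s$ be its value function. Moving backward, LSMV applies the dynamic programming operator to the next VFA and projects the result on the basis functions by least squares.

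Let $e_j^*$ be the 2-norm of the least squares residual of $V_j^s$ over all the sampled stage $j$ states. Let $\tilde e_i$ be the largest absolute error of the computed VFA over the sampled stage $i$ states. For full rank regressions, Theorem 8.2 of NMS asserts that LSMV satisfies

$$
\tilde e_i\le\sum_{j=i}^{N-1}\delta^{j-i}e_j^*,\qquad i\in\mathcal I\setminus\{0\}. \tag{3}
$$

Proposition 4.1 shows that no polynomial factor can repair this assertion.

**Proposition 4.1.** *For every $N\ge3$ there is a sampled MDP of the NMS form with $\delta=1$, six endogenous states, three samples per stage, and full rank regressions, such that $\sum_{j\ge1} e_j^*\le\sqrt{12}$ and LSMV satisfies*

$$
\tilde e_i\ge\tfrac12(11/9)^{N-1-i},\qquad 1\le i\le N-2.
$$

Divergence of least squares value iteration is a known phenomenon (Tsitsiklis and Van Roy 1996). Our example shows that it occurs within the NMS model, even when the sampled transitions simply follow the sample paths. A general bound like (3) therefore calls for another method.

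## 5 SPA Method

SPA values the option at a given stage $i$ and state $(x_i,F_i)$. It simulates a relaxed option. On entering a stage $j>i$ with stocks $x_j$, the holder may trade to any $u_j\in\mathcal X_j$ at the price $\lambda_j:=\Psi_j(x_j,F_j)\beta_j$, and then moves from $u_j$ to $x_{j+1}$. After each path, SPA raises the prices in the direction of the excess demand $u_j-x_j$.

No trade is allowed at the starting stage, so we set $\Psi_i:=0$ and impose $u_i=x_i$. We also set $\Psi_N:=0$. The parameters are an integer $P$, a radius $R$, step sizes $\kappa$ and $\gamma$, and arbitrary points $\bar y_j\in\mathcal X_{j+1}$.

The move at stage $j$ should be a best response to the next price, which itself depends on that move. Algorithm 1 resolves this circularity on average.

---

**Algorithm 1: Stage routine** (inputs $j$, $F_j$, $\lambda_j$, $\beta_{j+1}$)

1. For $t=1,\dots,P$, let $(u^t,y^t)$ solve the convex program
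$$
\max_{(u,y)\in\mathcal Z_j(F_j)}\ t\,\big[r_j(u,y,F_j)-\lambda_j\cdot u\big]+\sum_{s<t}g^s\cdot y-\frac{\|y-\bar y_j\|^2}{2\kappa}. \tag{4}
$$
Then draw a fresh sample $F'$ of $F_{j+1}$ given $F_j$ and set $g^t:=\delta\,\Psi_{j+1}(y^t,F')\beta_{j+1}$. At the last stage, $g^t:=0$.

2. Draw $\tau$ uniformly from $\{1,\dots,P\}$ and return $(u^\tau,y^\tau)$.

---

A *pass* with weights $\beta$ simulates a term structure path from $F_i$. For $j=i,\dots,N-1$, it computes $\lambda_j$ and obtains $(u_j,x_{j+1})$ from Algorithm 1. Holding this trajectory fixed, define for any weights $\beta'$ the affine function

$$
Y(\beta'):=\sum_{j=i}^{N-1}\delta^{j-i}\Big[r_j(u_j,x_{j+1},F_j)-\big(\Psi_j(x_j,F_j)\beta_j'\big)\cdot(u_j-x_j)\Big]. \tag{5}
$$

The cash flow of the pass is $Y(\beta)$. In Algorithm 2, the superscript $p$ identifies the pass.

---

**Algorithm 2: SPA**

1. Initialization: set $\beta_j^1:=0$ for all $j$.

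2. For $p=1,\dots,P$, run a pass with weights $\beta^p$. For each $j>i$, set
$$w_j^p:=\Psi_j(x_j^p,F_j^p)^{\top}(u_j^p-x_j^p),$$
and let $\beta_j^{p+1}$ be the projection of $\beta_j^p+\gamma w_j^p$ on the ball of radius $R$ centered at zero.

3. Return the estimate $\hat U:=\frac1P\sum_pY^p(\beta^p)$ and the move $\hat y:=\frac1P\sum_px_{i+1}^p$.

---

SPA solves at most $NP^2$ programs of the form (4). In the applications of §2.2, each can be written as a convex quadratic program. If the basis functions have closed form conditional expectations, as LSMV requires, then $g^t$ can be replaced by its conditional mean. All our proofs remain valid, and SPA then simulates only $P$ term structure paths.

## 6 Error Bound Analysis

This section contains our main result. Expectations are conditional on the starting term structure $F_i$.

**Assumptions.** We need only second moments, so lognormal prices with polynomial basis functions are allowed.

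**Assumption 6.1.** *Positive constants $D$, $\Lambda$, and $\rho$ are known such that, for all the remaining stages $j$, the set $\mathcal X_j$ has diameter at most $D$ and*

$$
\mathbb E\Big[\sup_{x\in\mathcal X_j}\|\Psi_j(x,F_j)\|^2\Big]\le\Lambda^2,\qquad
\mathbb E\Big[\sup_{(x,y)\in\mathcal Z_j(F_j)}r_j(x,y,F_j)^2\Big]\le\rho^2 .
$$

Weights are *admissible* if $\|\beta_j\|\le R$ for every $j$. Given a tolerance $\eta>0$, we set

$$
\Gamma:=DR\Lambda,\qquad P:=\Big\lceil\Big(\frac{N(\rho+3\Gamma)}{\eta}\Big)^2\Big\rceil,\qquad
\kappa:=\frac{D}{R\Lambda\sqrt P},\qquad\gamma:=\frac{R}{D\Lambda\sqrt P}. \tag{6}
$$

**Analysis.** Lemma 6.2 states that a pass gives an upper bound on the option value, up to a small term, whatever its weights.

**Lemma 6.2.** *A pass with admissible weights $\beta$ satisfies $\mathbb E[Y(\beta)]\ge V_i(x_i,F_i)-N\Gamma/\sqrt P$.*

Lemma 6.3 evaluates the same trajectory at other weights. Define

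$$
G_j(\beta'):=V_j(u_j,F_j)-V_j(x_j,F_j)-\big(\Psi_j(x_j,F_j)\beta_j'\big)\cdot(u_j-x_j).
$$

Note that $G_i(\beta')=0$ and $G_j(\beta')\le\Delta_j(F_j;\beta'_j)$.

**Lemma 6.3.** *For a pass with any admissible weights, and for any fixed weights $\beta'$,*

$$
\mathbb E[Y(\beta')]=V_i(x_i,F_i)+\mathbb E\sum_{j=i}^{N-1}\delta^{j-i}\big[G_j(\beta')-\ell_j(u_j,x_{j+1},F_j)\big].
$$

Thus the affine function $Y$ is in expectation nearly above the option value at the current weights. It is nearly below this value at any weights with small price gaps. Its slope therefore separates poor weights from good ones, even though the expected cash flow need not be convex in the weights. Theorem 6.4 builds on this property.

**Theorem 6.4.** *Consider the model of §2.1 under Assumption 6.1, and run SPA with the parameters (6). Let $\beta^*$ be any admissible weights, which SPA need not know, and define*

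$$
\mathcal E_i:=\sum_{j=i+1}^{N-1}\delta^{j-i}\,\mathbb E\big[\Delta_j(F_j;\beta_j^*)\big].
$$

*(a) There is a random variable $\xi\ge0$ with $\mathbb E[\xi]\le\eta$ such that*

$$
-\xi\ \le\ \hat U-V_i(x_i,F_i)\ \le\ \mathcal E_i+\xi. \tag{7}
$$

*For $\alpha\in(0,1)$, the median of $\lceil8\ln(1/\alpha)\rceil$ independent runs satisfies (7) with $4\eta$ in place of $\xi$, with probability at least $1-\alpha$.*

*(b) The move $\hat y$ is feasible and $\mathbb E[\ell_i(x_i,\hat y,F_i)]\le\mathcal E_i+\eta$.*

*Each run solves $O\big(N(1+N(\rho+\Gamma)/\eta)^4\big)$ single stage convex programs.*

Theorem 6.4 has the shape of (3), but it concerns the original MDP rather than a sampled one. It averages the errors over future term structures instead of aggregating them over a sample. It also ignores every error that is constant in the stocks. The dimensions $d$ and $B$ and that of the term structure affect the number of programs only through $D$, $R$, $\Lambda$, and $\rho$. In particular, if some admissible weights give exact supergradients, then SPA attains any accuracy with polynomially many programs.

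The coefficient of $\mathcal E_i$ cannot be reduced for SPA. Take $\delta=1$ and $\mathcal X_j=[0,1]$, allow all moves, and let the $F_j$ be independent fair bits. Set $r_j=F_jx-y/2$, $\Psi_j=0$, and $x_0=\bar y_j=0$. Then $V_j=F_jx$ and $\Delta_j=F_j$. Each pass selects $x_{j+1}=0$ and earns $F_j$ at every stage $j\ge1$. Hence $\mathbb E[\hat U]-V_0=(N-1)/2=\mathcal E_0$.

Corollary 6.5 expresses the bound in terms of VFA errors.

**Corollary 6.5.** *In Theorem 6.4, let the marginal VFAs be induced by VFAs, and let $\hat V_j$ be the VFAs with weights $\beta^*_j$. Set $c:=1$ if every $\hat V_j$ is concave in $x$. Otherwise, suppose that every $\hat V_j$ is a polynomial of degree at most $k$ in $x$, and set $c:=\frac43k^4$. Then*

$$
\mathcal E_i\le c\sum_{j>i}\delta^{j-i}\,\mathbb E[\omega_j(F_j)]\le2c\sum_{j>i}\delta^{j-i}\,\|V_j-\hat V_j\|_\infty .
$$

Only the comparison VFAs need to be concave in the first case, not those that SPA visits.

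Corollary 6.6 returns to the setting of §4. Let $\pi_{i,j}$ be the largest probability of reaching a given stage $j$ sample from a given stage $i$ sample.

**Corollary 6.6.** *Consider any sampled MDP of the NMS form with full rank regressions, and let $\eta>0$ and $\alpha\in(0,1)$. Apply SPA to its simplex formulation from every sampled state, with parameters and repetitions as specified in the proof. Fit the basis functions to the estimates in the ∞-norm. With probability at least $1-\alpha$, the fitted VFAs satisfy*

$$
\tilde e_i\le e_i^*+\sum_{j>i}\delta^{j-i}\sqrt{8\pi_{i,j}}\;e_j^*+\eta,\qquad i\in\mathcal I\setminus\{0\}.
$$

Up to $\eta$, this gives (3) within a factor of $\sqrt8$ in all cases, and improves on it when $\pi_{i,j}<1/8$. We include the corollary only for comparison, because a sampled MDP can be solved exactly.

## 7 Exercise Policies

We now derive feasible policies. Throughout this section, Assumption 6.1 and the parameters (6) refer to the initial state $(x_0,F_0)$. Expected suboptimality includes the randomness of SPA.

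The *reoptimization policy* runs SPA at every visited state and implements $\hat y$. Corollary 7.1 bounds its suboptimality without further assumptions.

**Corollary 7.1.** *For any admissible $\beta^*$, the expected suboptimality of the reoptimization policy is at most*

$$
\sum_{j=1}^{N-1}j\,\delta^j\,\mathbb E[\Delta_j(F_j;\beta^*_j)]+N\eta.
$$

Curvature removes both the factor $j$ and the need to reoptimize.

**Assumption 7.2.** *There are no rate limits, that is, $\mathcal Z_j(F)=\mathcal X_j\times\mathcal X_{j+1}$. Each reward extends continuously to $\mathbb R^d\times\mathcal X_{j+1}$. For some $L\ge\mu>0$, the function $r_j+\frac\mu2\|x\|^2$ is concave in $(x,y)$ and the function $r_j+\frac L2\|x\|^2$ is convex in $x$.*

An example is the liquidation of a constrained portfolio with quadratic price impact and a positive definite quadratic risk charge. Under Assumption 7.2, (1) defines $V_j(\cdot,F)$ on all of $\mathbb R^d$, and this function is differentiable. Define the marginal value error

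$$
\bar e_j^{\,2}:=\mathbb E\Big[\sup_{x\in\mathcal X_j}\|\Psi_j(x,F_j)\beta_j^*-\nabla_xV_j(x,F_j)\|^2\Big].
$$

The *one pass policy* runs SPA once at stage 0 and draws $p$ uniformly from $\{1,\dots,P\}$. It then executes a pass with weights $\beta^p$ along the realized term structures. At each stage it moves directly from $x_j$ to $x_{j+1}$, ignoring $u_j$. Theorem 7.3 bounds both sides of the resulting duality gap.

**Theorem 7.3.** *Under Assumptions 6.1 and 7.2, for any admissible $\beta^*$, Theorem 6.4 holds with*

$$\mathcal E_0\le\frac1{2\mu}\sum_{j=1}^{N-1}\delta^j\bar e_j^{\,2},$$

*and the expected suboptimality of the one pass policy is at most*

$$
\frac{4L}{\mu}\Big(\frac1\mu\sum_{j=1}^{N-1}\delta^j\bar e_j^{\,2}+\eta\Big).
$$

The terms in these sums are *squared* approximation errors, whereas those in (3) are of first order.

## 8 Conclusions

The LSMV bound of NMS does not hold in general. A bound of the same form does hold for SPA, on the original MDP and for any number of stocks, under concave rewards, convex constraints, and bounds on second moments and weights. It requires only a good fit of the optimal marginal values and polynomially many single stage convex programs.

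Our results have limits. SPA values one state per run, and the polynomial in Theorem 6.4 has a high degree. We have not tested the method numerically, and we do not claim that its error is optimal among all methods. Without Assumption 7.2, our policy bound is weaker than our valuation bound by a factor of up to $N$. Whether this factor can be removed in polynomial time remains open.

## A Proofs

### A.1 Proof for §3

**Proof of Proposition 3.1.** We suppress $j$ and $F$. In parts (a) and (b), for all $x,u\in\mathcal X$,

$$
V(u)-V(x)-\nabla\hat V(x)\cdot(u-x)\le\omega+\hat V(u)-\hat V(x)-\nabla\hat V(x)\cdot(u-x). \tag{8}
$$

If $\hat V$ is concave, the right hand side is at most $\omega$. This proves (a), and also (b) for $k=1$.

Let $k\ge2$. Fix $x$ and choose $u\in\mathcal X$ to maximize $\hat V(u)-\hat V(x)-\nabla\hat V(x)\cdot(u-x)$. Denote the maximum by $W\ge0$. The polynomial

$$
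q(t):=\hat V(x+t(u-x))-\hat V(x)-t\,\nabla\hat V(x)\cdot(u-x)
$$

satisfies $q(0)=q'(0)=0$, $q(1)=W$, and $q\le W$ on $[0,1]$. Since $V$ is concave and $V-\hat V$ ranges over an interval of length $\omega$,

$$
\hat V(x+t(u-x))\ge(1-t)\hat V(x)+t\hat V(u)-\omega .
$$

Hence $q(t)\ge tW-\omega$, and $q$ takes values in $[-\omega,W]$ on $[0,1]$.

V. A. Markov's inequality (see Rivlin 1990) states that a polynomial $h$ of degree at most $k$ satisfies $\max_{[-1,1]}|h''|\le A\max_{[-1,1]}|h|$, where $A:=k^2(k^2-1)/3$. Apply it to $h(s):=q((1+s)/2)-(W-\omega)/2$. This gives $|q''|\le2A(W+\omega)$ on $[0,1]$, and therefore

$$
tW-\omega\le q(t)\le A(W+\omega)t^2 .
$$

Taking $t=1/(2A)$ yields $W\le(4A+1)\omega$. By (8), $\Delta\le(4A+2)\omega\le\frac43k^4\omega$.

For (c), let $v$ be the given supergradient at $x$. Strong concavity gives $V(u)-V(x)\le v\cdot(u-x)-\frac\mu2\|u-x\|^2$. The expression in (2) is thus at most $e\|u-x\|-\frac\mu2\|u-x\|^2\le e^2/(2\mu)$. □

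### A.2 Proof for §4

**Proof of Proposition 4.1.** At the stages $i\ge1$, sample $q\in\{1,2,3\}$ is the flat forward curve at level $q$, and it is followed by sample $q$ with probability one. For each endogenous state, the basis functions are the constant and the spot price. The regressions have full rank and separate by endogenous state, each with projection matrix

$$
\Pi=\frac16\begin{pmatrix}5&2&-1\\2&2&2\\-1&2&5\end{pmatrix}.
$$

Let $\sigma_{pq}$ be the sign of $\Pi_{pq}$, and let $|\Pi|$ be the matrix of absolute values.

The endogenous states are the pairs $(p,s)\in\{1,2,3\}\times\{-1,1\}$, and all moves are feasible. At a stage $1\le i\le N-2$ and on sample $q$, the *prescribed* move from $(p,s)$ to $(q,s\sigma_{pq})$ earns zero. Any other move earns $-K$, where $K:=2(4/3)^N$. At stage $N-1$ the reward is $s\sigma_{pq}$ if $p\ne q$ and zero otherwise.

NMS require a scalar state and rewards that depend only on the term structure and on the action $a=x_i-x_{i+1}$. To meet this requirement, number the six states by $n\in\{0,\dots,5\}$ and label state $n$ at stage $i$ by $36(N-i)+6^{\,i\bmod2}n$. The action is then positive and determines both endpoints of the move.

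On sample $q$, a prescribed move reaches a state whose first component is $q$, where the final reward is zero. Hence $V_i^s=0$ and $e_i^*=0$ for $1\le i\le N-2$. Moreover, $e^*_{N-1}\le\|V^s_{N-1}\|_2=\sqrt{12}$.

The rows of $|\Pi|$ sum to at most $4/3$. By backward induction, the LSMV approximations satisfy $|\hat V_i|\le(4/3)^{N-i}$ and the prescribed move attains every maximum that LSMV computes. Consequently, for $1\le i\le N-2$,

$$
\hat V_i((p,s),p)=\sum_q\Pi_{pq}\,\hat V_{i+1}((q,s\sigma_{pq}),q).
$$

It follows that $\hat V_i((p,s),p)=s\,v_i(p)$, where $v_{N-1}=(1/2,2/3,1/2)^\top$ and $v_i=|\Pi|v_{i+1}$. The vector $z:=(3,2,3)^\top$ satisfies $|\Pi|z\ge\frac{11}9z$ and $v_{N-1}\ge z/6$. Thus $\tilde e_i\ge v_i(1)\ge\frac12(11/9)^{N-1-i}$. □

### A.3 Proofs for §6

We take $i=0$ without loss of generality and write $V_0$ for $V_0(x_0,F_0)$.

**Proof of Lemma 6.2.** Fix a stage $j$. Write $z=(u,y)$, $z^t=(u^t,y^t)$, and $f(z):=r_j(u,y,F_j)-\lambda_j\cdot u$. Let $H_t$ be the objective function of (4). At stage 0, all pairs below have $u=x_0$.

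The function $H_t+\|y\|^2/(2\kappa)$ is concave and $z^t$ maximizes $H_t$ over a convex set. Therefore $H_t(z)\le H_t(z^t)-\|y-y^t\|^2/(2\kappa)$ for every feasible $z$, which implies

$$
H_t(z)+g^t\cdot y\le H_t(z^t)+g^t\cdot y^t+\tfrac\kappa2\|g^t\|^2. \tag{9}
$$

Since $H_{t+1}(z)=H_t(z)+g^t\cdot y+f(z)$, applying (9) at $z^{t+1}$ gives

$$
H_{t+1}(z^{t+1})\le H_t(z^t)+f(z^{t+1})+g^t\cdot y^t+\tfrac\kappa2\|g^t\|^2 .
$$

Sum this inequality over $t<P$, use $H_1(z^1)\le f(z^1)$, and then apply (9) with $t=P$. For every feasible $z$ we obtain

$$
\frac1P\sum_{t=1}^P\big[f(z)-f(z^t)+g^t\cdot(y-y^t)\big]\le\frac{D^2}{2\kappa P}+\frac\kappa{2P}\sum_{t=1}^P\|g^t\|^2. \tag{10}
$$

Because $\mathbb E\|g^t\|^2\le R^2\Lambda^2$, the right hand side has expectation at most $\Gamma/\sqrt P$.

Let $(x_j^\circ)$ be the trajectory of an optimal policy along the term structure path of the pass. The pair $(x_j^\circ,x_{j+1}^\circ)$ is feasible and is a function of $F_0,\dots,F_j$. We use it as $z$ in (10).

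The point $y^t$ is determined before the sample that defines $g^t$ is drawn. Given the past, this sample has the same distribution as $F_{j+1}$. Moreover, $(u_j,x_{j+1})=z^\tau$ with $\tau$ uniform and independent. Hence

$$
\frac1P\sum_t\mathbb E\big[g^t\cdot(x_{j+1}^\circ-y^t)\big]=\delta\,\mathbb E\big[\lambda_{j+1}\cdot(x_{j+1}^\circ-x_{j+1})\big],
\qquad
\frac1P\sum_t\mathbb E[f(z^t)]=\mathbb E[f(u_j,x_{j+1})].
$$

Take expectations in (10) and add $\mathbb E[\lambda_j\cdot x_j]$ to both sides to obtain

$$
\begin{aligned}
&\mathbb E\big[r_j(x_j^\circ,x_{j+1}^\circ,F_j)-\lambda_j\cdot(x_j^\circ-x_j)+\delta\lambda_{j+1}\cdot(x_{j+1}^\circ-x_{j+1})\big]\\
&\qquad\le\mathbb E\big[r_j(u_j,x_{j+1},F_j)-\lambda_j\cdot(u_j-x_j)\big]+\Gamma/\sqrt P .
\end{aligned}
$$

Multiply by $\delta^j$ and sum over $j$. The price terms on the left telescope to zero because $\lambda_0=\lambda_N=0$. The left hand side is thus $V_0$, and the right hand side is at most $\mathbb E[Y(\beta)]+N\Gamma/\sqrt P$. □

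**Proof of Lemma 6.3.** By the definition of the loss,

$$
r_j(u_j,x_{j+1},F_j)=V_j(u_j,F_j)-C_j(x_{j+1},F_j)-\ell_j(u_j,x_{j+1},F_j).
$$

The state $x_{j+1}$ is chosen without knowledge of $F_{j+1}$, so $\mathbb E[C_j(x_{j+1},F_j)]=\delta\,\mathbb E[V_{j+1}(x_{j+1},F_{j+1})]$. Since $V_N=0$,

$$
\sum_j\delta^j\big[V_j(u_j,F_j)-\delta V_{j+1}(x_{j+1},F_{j+1})\big]=V_0+\sum_j\delta^j\big[V_j(u_j,F_j)-V_j(x_j,F_j)\big].
$$

Substituting these identities into (5) proves the claim. □

**Proof of Theorem 6.4.** The projection on a ball is nonexpansive, so

$$
(\beta_j^*-\beta_j^p)\cdot w_j^p\le\frac{\|\beta_j^p-\beta_j^*\|^2-\|\beta_j^{p+1}-\beta_j^*\|^2}{2\gamma}+\frac\gamma2\|w_j^p\|^2 .
$$

By (5), $Y^p(\beta^p)-Y^p(\beta^*)=\sum_{j\ge1}\delta^j(\beta_j^*-\beta_j^p)\cdot w_j^p$. Summing over $p$ gives

$$
\hat U-\frac1P\sum_pY^p(\beta^*)\le\mathcal R:=\sum_{j\ge1}\delta^j\Big[\frac{R^2}{2\gamma P}+\frac\gamma{2P}\sum_p\|w_j^p\|^2\Big]. \tag{11}
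$$

Since $\mathbb E\|w_j^p\|^2\le D^2\Lambda^2$, we have $\mathbb E[\mathcal R]\le N\Gamma/\sqrt P$.

(a) Let $\mathbb E_p$ denote expectation given the first $p-1$ passes, which determine $\beta^p$. Define

$$
M_1:=\frac1P\sum_p\big(Y^p(\beta^p)-\mathbb E_p[Y^p(\beta^p)]\big),\qquad
M_2:=\frac1P\sum_p\big(Y^p(\beta^*)-\mathbb E_p[Y^p(\beta^*)]\big).
$$

Lemma 6.2 gives $\hat U\ge V_0-N\Gamma/\sqrt P+M_1$. Lemma 6.3, the inequalities $\ell_j\ge0$ and $G_j\le\Delta_j$, and (11) give $\hat U\le V_0+\mathcal E_0+M_2+\mathcal R$. Thus (7) holds with

$$
\xi:=N\Gamma/\sqrt P+\mathcal R+M_1^-+M_2^+ .
$$

By Minkowski's inequality, $Y^p(\beta^p)$ and $Y^p(\beta^*)$ have $L^2$ norm at most $N(\rho+\Gamma)$. As averages of martingale differences, $M_1$ and $M_2$ have mean zero and $L^2$ norm at most $N(\rho+\Gamma)/\sqrt P$. Hence $\mathbb E[M_1^-]$ and $\mathbb E[M_2^+]$ are each at most half of this quantity. It follows that $\mathbb E[\xi]\le N(\rho+3\Gamma)/\sqrt P\le\eta$.

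By Markov's inequality, a run has $\xi>4\eta$ with probability at most $1/4$. By Hoeffding's inequality, this occurs in at least half of $n$ independent runs with probability at most $e^{-n/8}$. This proves the claim on the median.

(b) Take expectations in (11) and apply Lemmas 6.2 and 6.3 to each pass to obtain

$$
\frac1P\sum_p\mathbb E\sum_j\delta^j\big[\ell_j(u_j^p,x_{j+1}^p,F_j^p)-G_j^p(\beta^*)\big]\le\frac{2N\Gamma}{\sqrt P}\le\eta. \tag{12}
$$

Drop the nonnegative losses with $j\ge1$, and use $u_0^p=x_0$ and $G_j^p\le\Delta_j$. This yields $\frac1P\sum_p\mathbb E[\ell_0(x_0,x_1^p,F_0)]\le\mathcal E_0+\eta$. The feasible moves from $x_0$ form a convex set on which $\ell_0(x_0,\cdot,F_0)$ is convex, so (b) follows.

Finally, a run solves at most $NP^2$ programs, with $P$ given by (6). □

**Proof of Corollary 6.5.** Apply parts (a) and (b) of Proposition 3.1 for each $j$ and $F$, and take expectations. □

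**Proof of Corollary 6.6.** Let $n$ be the largest number of sampled states at a stage, and let $\rho>0$ bound the absolute rewards. Orthonormalize the basis functions over the sampled states of each stage, which does not change their span.

In the simplex formulation, the matrix $\Psi_j$ has rows $\phi_j(s,F)^\top$, so we may take $\Lambda=1$ and $D=\sqrt2$. Let $\beta_j^*$ be the least squares weights of $V_j^s$. Their norm is at most $\|V_j^s\|_2\le\sqrt n\,N\rho$, which we take as $R$.

Let $b_j^q$ be the vector of least squares residuals at sample $q$, so that $\sum_q\|b_j^q\|^2=(e_j^*)^2$. At this sample, $\Delta_j\le\omega_j\le\sqrt2\,\|b_j^q\|$. Let $\pi(q)$ be the probability of reaching $q$ from the starting sample. By the Cauchy–Schwarz inequality,

$$
\mathbb E[\Delta_j]\le\sqrt2\,\Big(\sum_q\pi(q)^2\Big)^{1/2}e_j^*\le\sqrt{2\pi_{i,j}}\;e_j^* .
$$

Apply the median statement of Theorem 6.4 at each sampled state, with tolerance $\eta/8$ and failure probability $\alpha/(Nn)$. With probability at least $1-\alpha$, the vectors $\hat U_i$ of estimates satisfy, for all $i$,

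$$
\|\hat U_i-V_i^s\|_\infty\le\zeta_i:=\sum_{j>i}\delta^{j-i}\sqrt{2\pi_{i,j}}\;e_j^*+\eta/2 .
$$

The VFA with weights $\beta_i^*$ is within $e_i^*+\zeta_i$ of $\hat U_i$ in the ∞-norm, and hence so is the best ∞-norm fit. The triangle inequality gives $\tilde e_i\le e_i^*+2\zeta_i$. □

### A.4 Proofs for §7

**Proof of Corollary 7.1.** Consider the run started at the random state visited at stage $i$. In the derivation of Theorem 6.4(b), the value of $\Lambda$ enters the error terms only through the right hand sides of (10) and (11). With fixed step sizes, their expectations are bounded by affine functions of the conditional second moments of $\sup_x\|\Psi_j(x,F_j)\|$. Averaging over the starting state therefore gives

$$
\mathbb E[\ell_i(x_i,\hat y,F_i)]\le\sum_{j>i}\delta^{j-i}\,\mathbb E[\Delta_j(F_j;\beta_j^*)]+\eta ,
$$

where the expectations are now conditional on $F_0$. Multiply by $\delta^i$ and sum over $i$. □

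**Proof of Theorem 7.3.** The function $V_j+\frac\mu2\|x\|^2$ is concave on $\mathbb R^d$, as a partial maximum of a concave function. The function $V_j+\frac L2\|x\|^2$ is convex, as a supremum of convex functions. Hence $V_j$ is differentiable and $\mu$-strongly concave. The bound on $\mathcal E_0$ follows from Proposition 3.1(c).

Consider one pass. Let $h_j:=u_j-x_j$, and let $a_j$ be the norm of $\Psi_j(x_j,F_j)\beta_j^*-\nabla_xV_j(x_j,F_j)$. We have $h_0=0$ and, for $j\ge1$,

$$
G_j(\beta^*)\le a_j\|h_j\|-\frac\mu2\|h_j\|^2\le\frac{a_j^2}\mu-\frac\mu4\|h_j\|^2 .
$$

Since $\mathbb E[a_j^2]\le\bar e_j^{\,2}$, inequality (12) yields

$$
\frac1P\sum_p\mathbb E\sum_j\delta^j\Big[\ell_j(u_j^p,x_{j+1}^p,F_j^p)+\frac\mu4\|h_j^p\|^2\Big]\le\frac1\mu\sum_{j\ge1}\delta^j\bar e_j^{\,2}+\eta. \tag{13}
$$

For fixed $y$ and $F$, the function $\ell(x):=\ell_j(x,y,F)$ is nonnegative on $\mathbb R^d$, and $\ell(x)-\frac L2\|x\|^2$ is concave. Therefore

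$$
\ell(u-h)\le\ell(u-h)+\ell(u+h)\le2\ell(u)+L\|h\|^2 .
$$

Taking $u=u_j$ and $h=h_j$, and using $L\ge\mu$, we obtain

$$
\ell_j(x_j,x_{j+1},F_j)\le\frac{4L}\mu\Big[\ell_j(u_j,x_{j+1},F_j)+\frac\mu4\|h_j\|^2\Big]. \tag{14}
$$

The one pass policy is nonanticipative, and it is feasible because there are no rate limits. Given $p$ and $\beta^p$, its trajectory has the same distribution as that of the $p$-th pass of SPA. Its expected suboptimality thus equals

$$
\frac1P\sum_p\mathbb E\sum_j\delta^j\ell_j(x_j^p,x_{j+1}^p,F_j^p).
$$

Combining (13) and (14) completes the proof. □

## References

Balata, A., J. Palczewski. 2018. Regress-later Monte Carlo for optimal control of Markov processes. arXiv:1712.09705.

Barty, K., P. Carpentier, P. Girardeau. 2010. Decomposition of large-scale stochastic optimal control problems. *RAIRO Operations Research* **44**(3) 167–183.

Belomestny, D., J. Schoenmakers. 2022. Primal-dual regression approach for Markov decision processes with general state and action space. arXiv:2210.00258.

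Brown, D. B., J. E. Smith. 2014. Information relaxations, duality, and convex stochastic dynamic programs. *Operations Research* **62**(6) 1394–1415.

Brown, D. B., J. E. Smith, P. Sun. 2010. Information relaxations and duality in stochastic dynamic programs. *Operations Research* **58**(4) 785–801.

Chen, N., X. Ma, Y. Liu, W. Yu. 2020. Information relaxation and a duality-driven algorithm for stochastic dynamic programs. arXiv:2007.14295.

de Farias, D. P., B. Van Roy. 2003. The linear programming approach to approximate dynamic programming. *Operations Research* **51**(6) 850–865.

Desai, V. V., V. F. Farias, C. C. Moallemi. 2012. Pathwise optimization for optimal stopping problems. *Management Science* **58**(12) 2292–2308.

Foster, D. P., S. Hart. 2021. Forecast hedging and calibration. *Journal of Political Economy* **129**(12) 3447–3490.

Gyurko, L. G., B. Hambly, J. H. Witte. 2011. Monte Carlo methods via a dual approach for some discrete time stochastic control problems. arXiv:1112.4351.

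Jaillet, P., E. I. Ronn, S. Tompaidis. 2004. Valuation of commodity-based swing options. *Management Science* **50**(7) 909–921.

Kane, D., S. Liu, S. Lovett, G. Mahajan. 2022. Computational-statistical gaps in reinforcement learning. *Proceedings of the Conference on Learning Theory*.

Kuhn, D., W. Wiesemann, A. Georghiou. 2011. Primal and dual linear decision rules in stochastic and robust optimization. *Mathematical Programming* **130**(1) 177–209.

Lai, G., F. Margot, N. Secomandi. 2010. An approximate dynamic programming approach to benchmark practice-based heuristics for natural gas storage valuation. *Operations Research* **58**(3) 564–582.

Lan, G. 2022. Complexity of stochastic dual dynamic programming. *Mathematical Programming* **191** 717–754.

Lan, G., Z. Zhou. 2021. Dynamic stochastic approximation for multi-stage stochastic optimization. *Mathematical Programming* **187** 487–532.

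Nadarajah, S., F. Margot, N. Secomandi. 2012. Valuation of multiple exercise options with energy applications. Tepper Working Paper 2012-E54, Carnegie Mellon University.

Nadarajah, S., F. Margot, N. Secomandi. 2017. Comparison of least squares Monte Carlo methods with applications to energy real options. *European Journal of Operational Research* **256**(1) 196–204.

Nadarajah, S., N. Secomandi. 2018. Merchant energy trading in a network. *Operations Research* **66**(5) 1304–1320.

Rivlin, T. J. 1990. *Chebyshev Polynomials*. 2nd ed. Wiley, New York.

Rockafellar, R. T., R. J.-B. Wets. 1976. Nonanticipativity and $L^1$-martingales in stochastic optimization problems. *Mathematical Programming Study* **6** 170–187.

Shapiro, A., A. Nemirovski. 2005. On complexity of stochastic programming problems. V. Jeyakumar, A. Rubinov, eds., *Continuous Optimization*. Springer, New York, 111–146.

Soheili, N., S. Nadarajah, B. Yang. 2026. Weakly time-coupled approximation of Markov decision processes. arXiv:2603.12636.

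Tsitsiklis, J. N., B. Van Roy. 1996. Feature-based methods for large scale dynamic programming. *Machine Learning* **22** 59–94.

Tsitsiklis, J. N., B. Van Roy. 2001. Regression methods for pricing complex American-style options. *IEEE Transactions on Neural Networks* **12**(4) 694–703.

Weisz, G., C. Szepesvári, A. György. 2022. TensorPlan and the few actions lower bound for planning in MDPs under linear realizability of optimal value functions. arXiv:2110.02195.

Xiao, L. 2010. Dual averaging methods for regularized stochastic learning and online optimization. *Journal of Machine Learning Research* **11** 2543–2596.

Zhang, B. H., I. Anagnostides, E. Tewolde, R. E. Berker, G. Farina, V. Conitzer, T. Sandholm. 2025. Expected variational inequalities. *Proceedings of the International Conference on Machine Learning*.

Zhang, S., X. A. Sun. 2022. Stochastic dual dynamic programming for multistage stochastic mixed-integer nonlinear optimization. *Mathematical Programming* **196** 935–985.

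Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *Proceedings of the International Conference on Machine Learning*, 928–936.
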